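# The Price of Fast Mixing: Sharp Likelihood Bounds for Fast-Mixing Parameter Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood learning is tractable inside a convex set of parameters on which Markov chain Monte Carlo mixes quickly, but the guarantee is only relative to the best model in that set. This paper determines how much likelihood a mixing requirement must cost, whatever the exponential family. For $N$ binary variables and Gibbs mixing time at most $T$, the worst-case loss is $\Theta(N^2/T)$ nats for all $T\ge CN\log N$. When $N\log N\ll T\ll N^2$, it is $(\pi^2/4+o(1))N^2/T$. In particular, every distribution is within $O(N/\log N)$ nats of one that mixes in $O(N\log N)$ steps. For each fixed $\delta>0$, a single explicit convex set mixes in $O(N\log N)$ steps and fits every distribution to within $O(\delta N)$ nats. If fast mixing must also survive conditioning, as it does in the standard parameter sets, the loss is $\Omega(N)$ even when $T=e^{cN}$.

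## 1 Introduction

Fitting an undirected model by maximum likelihood requires inference, which is usually intractable. The classical remedy is to keep the treewidth small [8]. Domke [11] instead constrained the parameters to a convex set $\Theta$ on which a sampler mixes quickly. He showed that, given a projection onto $\Theta$, gradient descent with sampled gradients approximates the best parameters in $\Theta$ in polynomial time. This holds for every exponential family with bounded statistics.

That result controls the optimization error. It leaves open how far the best model in $\Theta$ is from the data. The usual sets for Gibbs sampling only allow weak interactions, so one might hope to do much better with richer statistics and larger sets.

This paper finds the limit of such improvements. A dataset of two points forces every model with Gibbs mixing time $T$ to lose $\Omega(N^2/T)$ nats. The main result is that no distribution is worse than this, and that in a wide range even the leading constant matches. Two further results address the other features of the usual sets. Convexity is compatible with an arbitrarily small loss per variable, while closure under conditioning is not.

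The closest earlier result is the "almost mixing" theorem of Olesker-Taylor and Zanetti [16, Theorem B], which relaxes the fastest mixing Markov chain problem [6]. For a positive distribution $p$ on a graph, they construct $q\ge(1-\epsilon)p$ and a specially designed reversible chain with relaxation time $O(\mathrm{diam}^2/\epsilon)$. On the hypercube, their (uniform) mixing bound is of order at least $N^3/\epsilon$. Here the chain is the ordinary Gibbs sampler, whose transitions are dictated by $q$. Its total-variation mixing time is $O(N^2/\epsilon)$, which is optimal, and the trade-off extends down to $T$ of order $N\log N$.

## 2 Setup

The main symbols are collected here.

- $\mathcal X=\{0,1\}^N$, $N\ge2$: the state space. The Hamming weight is $|x|$, and $x\sim y$ means that $x,y$ differ in one coordinate.
- $u$: the uniform distribution.
- $p$: the target distribution, for instance that of a dataset.
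- $p_\pm$: the uniform distribution on the two points $\mathbf 0$ and $\mathbf 1$.
- $q$: a model, meaning a strictly positive distribution on $\mathcal X$.
- $\mathbb M_q$: the Gibbs sampler, which resamples one uniformly chosen coordinate.
- $\tau,\gamma$: the mixing time and spectral gap of a chain.
- $C,c$: positive absolute constants. Logarithms are natural, and $a\ll b$ means $a/b\to0$ as $N\to\infty$.

An exponential family consists of the models $p_\theta\propto e^{H_\theta}$, where $H_\theta(x)=\theta\cdot t(x)$. It is *saturated* if $t$ has one indicator for each state, in which case it contains every model.

The expected log-likelihood of $q$ falls short of the best possible value by $\mathrm{KL}(p\|q)$. Define the **price** of mixing time $T$ as
$$\mathcal P_N(T)=\sup_p\ \inf_{q:\ \tau(\mathbb M_q)\le T}\mathrm{KL}(p\|q).$$
A lower bound on $\mathcal P_N(T)$ applies to every family and every set with Gibbs mixing time at most $T$, even if both are chosen after seeing the data. All upper bounds below have the pointwise form $p\le e^{L}q$, which implies $\mathrm{KL}(p\|q)\le L$.

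## 3 Background

### 3.1 Mixing Times and Known Parameter Sets

For a chain $\mathbb M$ with stationary distribution $q$, the mixing time is
$$\tau=\min\{v:\ \max_x\|\mathbb M^v(x,\cdot)-q\|_{TV}\le1/4\}.$$
A **single-site sampler** is any chain that is reversible for $q$ and changes at most one coordinate per step. The assumption in [11] is that the distance above is at most $C_0\alpha^v$ throughout $\Theta$. For a reversible chain, this implies $\tau\le\lceil\log(4C_0)/(1-\alpha)\rceil$ and $\gamma\ge1-\alpha$.

The sets used for Gibbs sampling in [11, 12] bound a norm of the matrix of interaction strengths. Later criteria, such as the spectral condition of [13] and spectral independence [3], cover more models. All of these conditions are inherited by the conditional distributions of the model. Steinhardt and Liang [18] obtain fast mixing differently, by letting the chain restart.

## 4 Main Results

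This section gives statements and short sketches. Complete proofs are in the appendix.

### 4.1 Lower Bound

**Theorem 1.**

(a) If $q$ has a single-site sampler with $\tau\le T$, then $\mathrm{KL}(p_\pm\|q)\ge N^2/(60T)$.

(b) If $\tau(\mathbb M_q)\le T$ and $N\ll T\ll N^2$, then $\mathrm{KL}(p_\pm\|q)\ge(\pi^2/4-o(1))N^2/T$.

*Proof sketch.* From each data point, the chain must reach the bulk of $q$ within $T$ steps. A reversible chain can only travel that fast if it starts from a very improbable state. In the metric adapted to Gibbs sampling, the two points are at distance about $\pi N$.

### 4.2 Upper Bound

**Theorem 2.** For every $p$ and every $K>0$, there is a model $q$ with
$$p\le(1+K)e^Kq\qquad\text{and}\qquad\tau(\mathbb M_q)\le C\Big(\frac{N^2}{K}+N\log N\Big).$$
If $1\ll K\ll N/\log N$, one can have $\tau(\mathbb M_q)\le(\pi^2/4+o(1))N^2/K$, uniformly in $p$.

*Proof sketch.* Take $q\propto u+\eta p+\rho$, where the extra mass $\rho$ builds escape routes out of the modes of $p$. The transitions depend nonlinearly on $\rho$, so added mass can also create traps. We choose $\rho$ by a fixed-point argument that places mass where a Lyapunov function of the resulting chain is steepest. At the fixed point, this function has a bounded gradient everywhere. That one bound controls both the total added mass and the time to reach equilibrium.

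**Corollary 3.** For all $T\ge CN\log N$, we have $\mathcal P_N(T)=\Theta(N^2/T)$. For $N\log N\ll T\ll N^2$,
$$\mathcal P_N(T)=\Big(\frac{\pi^2}{4}+o(1)\Big)\frac{N^2}{T}.$$

This follows by taking $K$ proportional to $N^2/T$. The loss $K+\log(1+K)$ is at most $2K$, and is $(1+o(1))K$ when $K\to\infty$.

### 4.3 Relaxation Time

Constraining only the rate $\alpha$, and not $C_0$, amounts to constraining the gap. This is much cheaper.

**Theorem 4.** For every $p$ and $K\ge1$, there is a model $q$ with $p\le(1+K)e^Kq$ and
$$1/\gamma(\mathbb M_q)\le\pi^2N^2/K^2+2N.$$
For $N\ll T\ll N^2$, the price of the constraint $1/\gamma(\mathbb M_q)\le T$ is $(\pi+o(1))N/\sqrt T$.

For example, every distribution is within $(1+o(1))\sqrt N$ nats of a model with relaxation time at most $12N$. The uniform distribution itself has relaxation time $N$.

### 4.4 Convex Parameter Sets

The learning algorithm of [11] needs a convex set. For $0<\delta\le1/2$ and any exponential family, let $\Theta_\delta$ contain those $\theta$ for which $w=\exp(H_\theta/(1-\delta))$ satisfies
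$$\frac1N\sum_{y\sim x}\frac{w(y)}{w(x)}\le1+\frac{\delta}{4N^2}\quad\text{and}\quad\max_{y\sim x}\frac{w(y)}{w(x)}\le\frac1\delta\qquad\text{for all }x.\tag{1}$$
Let $\Theta'_\delta$ contain those $\theta$ for which
$$\sum_{y\sim x,\ |y|>|x|}e^{H_\theta(y)-H_\theta(x)}\le(1-\delta)(|x|+1)\qquad\text{for all }x.\tag{2}$$
Each ratio is the exponential of a linear function of $\theta$, so both sets are closed and convex.

**Theorem 5.**

(a) On $\Theta_\delta$, Gibbs sampling has $\tau\le C\delta^{-3}N\log N$. In the saturated family, for every $p$ there is $\theta\in\Theta_\delta$ with $\log(p/p_\theta)\le3\delta N+\log(8N^2/\delta)$.

(b) On $\Theta'_\delta$, an explicit single-site sampler has $\tau\le CN/\delta$. In the saturated family, for every $p$ there is $\theta\in\Theta'_\delta$ with $\log(p/p_\theta)\le2\delta N+\log(2N+2)$.

*Proof sketch.* Condition (1) lets the log-Sobolev inequality for $u$ be transferred to $p_\theta$. To satisfy it, smooth $p$ and raise it to the power $1-\delta$. Condition (2) gives a drift towards $\mathbf 0$.

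By part (b), a convex set fixed in advance matches Theorem 1(a), up to a constant, for $CN\le T\le N^2/\log N$.

### 4.5 Conditioning

**Theorem 6.** For large $N$ and $2\le D\le e^{N/400}$, there is a dataset of $D$ points whose empirical distribution $p$ has the following property. Suppose every distribution obtained from $q$ by fixing a proper subset of the coordinates has a single-site sampler with $\tau\le T$, or merely with $\gamma\ge1/(2T)$. Then
$$\mathrm{KL}(p\|q)\ge\log\frac{D}{14T}.$$

*Proof sketch.* Fixing the coordinates on which two data points agree forces $q$ to place mass between them. There are about $D^2$ such regions, and they are almost disjoint.

## 5 Discussion

At mixing time of order $N\log N$, the optimal loss is $\Theta(N/\log N)$, and one convex set achieves any fixed positive loss per variable. By Theorem 6, a criterion inherited by conditionals loses $\Omega(N)$ on some data, even with interactions of every order and $T=e^{N/800}$. Thus, sharpening the criteria of Section 3.1 cannot approach the optimum.

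These are statements about likelihood, which can differ greatly from sample quality [19]. When $T\ll N^2$, the model in Theorem 2 is close to $u$ in total variation, even though it may assign the data exponentially more probability than $u$ does. Adding noise alone does not achieve this, since the Gibbs sampler for $(p_\pm+u)/2$ needs exponential time to leave $\mathbf 0$. When $T=N^2/\epsilon$ with $\epsilon$ small, the model is within $O(\epsilon)$ of $p$ in total variation, so its samples are accurate too.

## 6 Example

The constant $\pi^2/4$ can be seen informally on $p_\pm$. (This calculation is not used in the proofs.) Take a symmetric model, and suppose the log-probability of the level $|x|=aN$ rises by a small amount $v(a)$ per level, for $a<1/2$. The Gibbs sampler then drifts at speed about $a(1-a)v(a)$. By Cauchy–Schwarz, loss times travel time is
$$\Big(N\int_0^{1/2}v\,da\Big)\Big(N\int_0^{1/2}\frac{da}{a(1-a)v}\Big)\ge N^2\Big(\int_0^{1/2}\frac{da}{\sqrt{a(1-a)}}\Big)^2=\frac{\pi^2N^2}{4}.$$
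Theorem 2 says that exponentially many modes, arranged in any way, asymptotically cost no more than these two.

For a dataset $z_1,\dots,z_D$, the model in Theorem 5(a) is explicit. It has the form
$$q(x)\propto\Big(\sum_j k(\mathrm{dist}(x,z_j))\Big)^{1-\delta},$$
where $k(0),\dots,k(N)$ solve the tridiagonal system obtained from (12) below with $p$ a point mass. A Gibbs step takes $O(D)$ arithmetic operations.

## 7 Conclusions

The trade-off between likelihood and Gibbs mixing time is determined up to a constant for all $T\ge CN\log N$, and asymptotically for $N\log N\ll T\ll N^2$. Several limitations remain.

The upper bounds use interactions of high order, and Theorem 2 is an existence result. They do not make the algorithm of [11] efficient on the saturated family. For a fixed convex set with the plain Gibbs sampler, Theorem 5(a) does not match the lower bound, and the exact rate in that case is left open. Finally, the lower bounds do not cover non-reversible chains, or non-local ones such as Swendsen–Wang.

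# Appendix

## A Background

For a nonnegative measure $\nu$, write $\nu(\phi)=\sum_x\nu_x\phi_x$ and $|\nu|=\nu(1)$. With $0/0=0$, define
$$c_\nu(x,y)=\frac{\nu_x\nu_y}{N(\nu_x+\nu_y)},\qquad\mathcal E_\nu(\phi,\psi)=\sum_{\{x,y\}}c_\nu(x,y)(\phi_x-\phi_y)(\psi_x-\psi_y).$$
The sum is over edges of the cube, and $\mathcal E_\nu(\phi)=\mathcal E_\nu(\phi,\phi)$. For a model $q$, this is the Dirichlet form of $\mathbb M_q$. Since $\mathbb M_q$ is an average of orthogonal projections, its eigenvalues are nonnegative.

We repeatedly use
$$\frac{ab}{a+b}=\min_z\{az^2+b(1-z)^2\},\qquad\text{attained at }z=\frac b{a+b}.\tag{3}$$
In particular, $c_\nu$ is nondecreasing and homogeneous in $\nu$. So for any function $G\ge0$,
$$c_q(x,y)\min(G_x,G_y)\le c_{qG}(x,y).\tag{4}$$

The continuous-time version $X_t$ of a chain takes a step at each ring of a rate-one Poisson clock. Let $n(t)$ be the number of rings by time $t$. Stopping times may use independent randomness. Write $\mathrm{Ent}_\mu f=\mu(f\log f)-\mu(f)\log\mu(f)$. The following facts are standard.

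**(F1)** [14] $\mathrm{Var}_u\phi\le N\mathcal E_u(\phi)$ and $\mathrm{Ent}_u(\phi^2)\le2N\mathcal E_u(\phi)$.

**(F2)** [10, Lemma 3.1 and Theorem 3.7] Suppose a continuous-time chain is reversible for $\mu$, with $\mu_{\min}\le1/e$, and $\mathrm{Ent}_\mu(\phi^2)\le A\,\mathcal E(\phi)$ for all $\phi$. For $a>0$ and $t\ge\frac A4\log\log(1/\mu_{\min})+\frac{aA}2$, the density of $X_t$ from any start is within $e^{1-a}$ of $1$ in $L^2(\mu)$. By Cauchy–Schwarz, the density of $X_{2t}$ is then within $e^{2-2a}$ of $1$ pointwise.

**(F3)** [17] $\mathrm{Ent}_\mu(\phi^2)\le\mathrm{Ent}_\mu((\phi-\mu(\phi))^2)+2\mathrm{Var}_\mu\phi$.

**(F4)** [7] For a single-site sampler and sets $A,B$ at Hamming distance $d$,
$$\sum_{x\in A}q_x\mathbb M^v(x,B)\le2\sqrt{q(A)q(B)}\,e^{-d^2/(2v)}.$$
Indeed, $\mathbb M^v$ is an average of Chebyshev polynomials in $\mathbb M$, with degree distributed as the absolute value of a $v$-step simple random walk. Each has norm at most one, and degrees below $d$ contribute nothing.

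**(F5)** A reversible chain with $\tau\le T$ has $\gamma\ge1/(2T)$. Evaluating an eigenfunction where its modulus is largest gives $|1-\gamma|^\tau\le1/2$, and Bernoulli's inequality finishes the argument.

## B Preliminary Results

The first lemma converts stopping rules into mixing bounds. Results of this kind are known [2, 4], and a proof of the version needed here is included.

**Lemma 7.** Let $\mathbb M$ be irreducible and reversible for $q$, with nonnegative eigenvalues.

(a) Suppose that, from $x$, the law of $X_\sigma$ at a stopping time $\sigma$ is within $\epsilon$ of $q$ in total variation. Then for integers $n\ge0$ and $k\ge1/\gamma$,
$$\|\mathbb M^{n+k}(x,\cdot)-q\|_{TV}\le\epsilon+\mathbb P(n(\sigma)>n)+e^{-\gamma k}.$$

(b) Let $\mu$ be a distribution and $t\ge1$. Suppose that from every $x$ there is a stopping time $\sigma$ with $\mathbb E\sigma\le t$ and with the law of $X_\sigma$ within $0.01$ of $\mu$. Then $\tau\le Ct$.

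*Proof.* (a) For a set $B$, let $\phi=1_B-q(B)$ and $\phi^*=\sup_{j\ge k}|\mathbb M^j\phi|\le1$. Telescoping gives $\phi^*\le\sum_{j\ge k}|\mathbb M^j(I-\mathbb M)\phi|$. For $j\ge1/\gamma$, the function $a^j(1-a)$ is increasing on $[0,1-\gamma]$. Hence
$$\|\phi^*\|_{L^2(q)}\le\sum_{j\ge k}\gamma(1-\gamma)^j\le e^{-\gamma k}.$$
The strong Markov property gives $|\mathbb M^{n+k}\phi(x)|\le\mathbb P(n(\sigma)>n)+\mathbb E\phi^*(X_\sigma)$. The last term is at most $\epsilon+q(\phi^*)$.

(b) Let $V$ be independent and uniform on $[0,100t]$. Conditioning on the path shows that the laws of $X_V$ and $X_{\sigma+V}$ differ by at most $\mathbb E\sigma/(100t)\le0.01$. So, from every start, the law of $X_V$ is within $0.02$ of one fixed distribution. Averaging over a start drawn from $q$ shows that $q$ is too. Thus the law of $X_V$ is always within $0.04$ of $q$.

Testing on an eigenfunction gives $\mathbb Ee^{-\gamma V}\le0.08$, so $1/\gamma\le100t$. Apply (a) with stopping time $V$, $n=\lceil1000t\rceil$ and $k=\lceil300t\rceil$. By Markov's inequality the bound is at most $0.04+0.05+e^{-3}<1/4$. ∎

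The next two lemmas describe the geometry of Gibbs sampling from opposite sides.

**Lemma 8.** For $B\ge1$, let
$$d_j=\min\Big\{B,\frac{N+1}{\sqrt{(j+1)(N-j)}}\Big\},\qquad h(x)=\sum_{j=0}^{|x|-1}d_j,\qquad\ell=h(\mathbf 1).$$
Then $\mathcal E_\nu(h)\le(1+2/N)|\nu|$ for every $\nu$. If $N,B\to\infty$, then $\ell=(\pi+o(1))N$.

*Proof.* Let $\nu_j$ be the mass of level $j$. On edges between levels $j$ and $j+1$, use (3) with $z=(j+1)/(N+1)$ at the lower endpoint. These edges contribute at most
$$d_j^2\,\frac{(N-j)(j+1)^2\nu_j+(j+1)(N-j)^2\nu_{j+1}}{N(N+1)^2}\le\frac{(j+1)\nu_j+(N-j)\nu_{j+1}}N.$$
Summing over $j$ gives the first claim. For the second, $\ell/(N+1)$ is a truncated Riemann sum for $\int_0^1da/\sqrt{a(1-a)}=\pi$. ∎

**Lemma 9.** If $\psi>0$ and $\mathcal E_\nu(\psi)\le\lambda\,\nu(\psi^2)$ for every $\nu$, then $\max_x\psi_x^2\le e^{\pi N\sqrt\lambda}\,u(\psi^2)$.

*Proof.* By symmetry it suffices to bound $\psi(\mathbf 0)$. Let $\nu_a$ be the product of Bernoulli$(a)$ distributions, for $0<a\le1/2$, and let $F(a)=\nu_a(\psi^2)$. Write $\psi_{i,0},\psi_{i,1}$ for $\psi$ with coordinate $i$ set to $0$ or $1$. Put $\partial_i=\psi_{i,1}-\psi_{i,0}$ and $\bar\psi_i=\psi_{i,0}+a\partial_i$. The hypothesis for $\nu_a$ reads
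$$\frac{a(1-a)}N\sum_i\nu_a(\partial_i^2)\le\lambda F(a).$$
Also $\psi_{i,1}^2-\psi_{i,0}^2=2\bar\psi_i\partial_i+(1-2a)\partial_i^2\ge2\bar\psi_i\partial_i$, and $\nu_a(\bar\psi_i^2)\le F(a)$ by Jensen's inequality. Cauchy–Schwarz now gives
$$F'(a)=\sum_i\nu_a(\psi_{i,1}^2-\psi_{i,0}^2)\ge-\frac{2N\sqrt\lambda}{\sqrt{a(1-a)}}F(a).$$
Integrate $F'/F$ over $(0,1/2]$, using $\int_0^{1/2}da/\sqrt{a(1-a)}=\pi/2$. ∎

## C Lower Bound

Let $K_0=-\log q(\mathbf 0)$ and $K_1=-\log q(\mathbf 1)$. Then
$$L:=\mathrm{KL}(p_\pm\|q)=(K_0+K_1)/2-\log2.$$

**Proof of Theorem 1(a).** Let $j$ be a median of $|x|$ under $q$. Then $\mathbb M^\tau(\mathbf 0,\{|x|\ge j\})\ge1/4$, so (F4) gives $K_0\ge j^2/T-\log64$. Likewise $K_1\ge(N-j)^2/T-\log64$. Hence $L\ge N^2/(4T)-5$, which suffices if $N^2/T\ge40$.

Otherwise we may assume $L\le1$. We have $q(\mathbf 0)q(\mathbf 1)=e^{-2L}/4$, so $q(\mathbf 0)+q(\mathbf 1)\ge e^{-L}$. The other states therefore have total mass at most $L$. Every edge has an endpoint among them, so the Dirichlet form of $|x|$ is at most $L$. The variance of $|x|$ is at least $q(\mathbf 0)q(\mathbf 1)N^2$. Thus $\gamma\le4e^2L/N^2$, and (F5) gives $L\ge N^2/(8e^2T)\ge N^2/(60T)$. ∎

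**Proof of Theorem 1(b).** We use Davies' method of exponential weights [9]. Fix $s\in(0,1)$ and let $t=(1+s)T$. For large $N$, Poisson concentration shows that the law of $X_t$ is within $0.3$ of $q$ from every start. Take $h$ from Lemma 8 with $B=\sqrt{T/N}$, and let $b=\ell/t$. Then $bB\to0$.

Let $f_v$ be the density with respect to $q$ of $X_v$, started at $\mathbf 0$. Put $G=f_v^{1+s}e^{sbh}$ and $F(v)=q(G)$. Then $F(0)=e^{sK_0}$, and for $v>0$,
$$F'(v)=-(1+s)\,\mathcal E_q(f_v,f_v^se^{sbh}).$$
On an edge, let $z=\log(f_v(x)/f_v(y))$ and $\Delta=b(h_x-h_y)$. Its contribution to $-\mathcal E_q(f_v,f_v^se^{sbh})$ is
$$-4c_q(x,y)\sqrt{G_xG_y}\,\sinh\frac z2\,\sinh\frac{s(z+\Delta)}2.$$
This is positive only if $z(z+\Delta)<0$. In that case $|z|+|z+\Delta|=|\Delta|$, so $|z(z+\Delta)|\le\Delta^2/4$ and $|\log(G_x/G_y)|\le|\Delta|$. Since $2\sinh(a/2)\le ae^{a/2}$ for $a\ge0$, the contribution is at most
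$$\frac s4\,\Delta^2e^{|\Delta|}c_q(x,y)\min(G_x,G_y).$$
By (4) and Lemma 8,
$$F'\le\frac{sAb^2}{4}F,\qquad A=(1+s)(1+2/N)e^{bB}.$$

Let $\ell_0$ be a median of $h$ under $q$. Then $\mathbb P(h(X_t)\ge\ell_0)\ge1/5$, so Jensen's inequality gives $F(t)\ge5^{-1-s}e^{sb\ell_0}$. Therefore
$$K_0\ge b\ell_0-Ab^2t/4-O(1/s).$$
Starting at $\mathbf 1$ and using $\ell-h$ gives the same bound on $K_1$, with $\ell-\ell_0$ in place of $\ell_0$. Averaging,
$$L\ge\frac{\ell^2}t\Big(\frac12-\frac A4\Big)-O(1/s)=\Big(\frac{1-s}{1+s}-o(1)\Big)\frac{\pi^2N^2}{4T}.$$
Finally let $s\to0$. ∎

## D Upper Bound

Fix $p$, $K>0$ and $s\in(0,1/2]$. Set
$$\eta=\frac{e^{-K}}K,\qquad\lambda=\frac{K^2}{\pi^2N^2},\qquad\beta=4s(1-s)\lambda.$$
The idea that optimally placed mass forces a pointwise gradient bound comes from mass optimization [5]. Here the mass also determines the source term, and it enters the conductances nonlinearly.

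**Lemma 10.** There are a measure $r\ge\eta p$, a number $\kappa$, and a function $f>0$ with $u(f)=1$ such that the following hold with $m=u+r$ and $g=f^s$:
$$\beta\,r(\phi^2)\le\mathcal E_m(\phi)+\kappa\,u(\phi^2)\quad\text{for all }\phi,\tag{5}$$
$$\sum_{y\sim x}c_m(x,y)(g_x-g_y)=(\beta r_x-\kappa u_x)g_x\quad\text{for all }x,\tag{6}$$
$$|r|\le\kappa/\beta\le1/K,\qquad f\le e^K,\qquad u(f\log f)\le2N\lambda.\tag{7}$$

*Proof.* Let $\mathcal S=\{\rho\ge0:|\rho|\le\eta2^N\}$. For $\rho\in\mathcal S$, put $r=\eta p+\rho$, $m=u+r$ and
$$\kappa=\max_{u(\phi^2)=1}\big[\beta\,r(\phi^2)-\mathcal E_m(\phi)\big].$$
This is the top eigenvalue of an irreducible symmetric matrix with nonnegative off-diagonal entries. By Perron–Frobenius it is simple and has a positive eigenvector $g$. Normalize $g$ so that $f=g^{1/s}$ has $u(f)=1$. Then $f$ depends continuously on $\rho$, and (5) and (6) hold. Taking $\phi=1$ gives $\kappa\ge\beta|r|$.

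Define
$$\Gamma_x=\frac1N\sum_{y\sim x}\Big(\frac{m_y}{m_x+m_y}\Big)^2(f_x^s-f_y^s)(f_x^{1-s}-f_y^{1-s})\ge0.$$
By (3),
$$\mathcal E_\nu(f^s,f^{1-s})\le\nu(\Gamma)\quad\text{for every }\nu,\text{ with equality for }\nu=m.\tag{8}$$

Let $\Phi=\Gamma-\beta f$. The map sending $\rho$ to the Euclidean projection of $\rho+\Phi$ onto $\mathcal S$ is continuous. By Brouwer's theorem it has a fixed point, which we now take as $\rho$. The optimality condition for projection gives
$$\rho'(\Phi)\le\rho(\Phi)\quad\text{for all }\rho'\in\mathcal S.\tag{9}$$
Taking $\rho'=0$ shows that $m(\Gamma)\ge\rho(\Gamma)\ge\beta\rho(f)$. Multiply (6) by $f_x^{1-s}$, sum over $x$, and use the equality in (8). This yields
$$\beta(\eta+|\rho|)\le\kappa=\beta\,r(f)-m(\Gamma)\le\beta\eta\,p(f).\tag{10}$$

Since $u(f)=1$, we have $f\le2^N$. So (10) gives $|\rho|+\eta\le\eta2^N$. We may therefore take $\rho'=\rho+\eta1_{\{x\}}$ in (9), for any $x$. This shows that $\Gamma\le\beta f$ everywhere.

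For $a\ge b>0$, Cauchy–Schwarz gives the Stroock–Varopoulos inequality
$$(a^s-b^s)(a^{1-s}-b^{1-s})=s(1-s)\int_b^az^{s-1}dz\int_b^az^{-s}dz\ge4s(1-s)(\sqrt a-\sqrt b)^2.$$
Together with (8), this shows $\mathcal E_\nu(\sqrt f)\le\lambda\,\nu(f)$ for every $\nu$. Lemma 9 gives $f\le e^K$, and then (10) gives $\kappa/\beta\le\eta e^K=1/K$. Taking $\nu=u$ and applying (F1) gives $u(f\log f)\le2N\lambda$. ∎

Let $q=m/|m|$. By (7),
$$p\le\frac{1+1/K}{\eta}\,q=(1+K)e^Kq,\qquad\|q-u\|_{TV}\le1/K.$$
Since $m\ge u$, we have $\mathcal E_m(\phi)\ge\mathcal E_u(\phi)$. For $\phi$ with $u(\phi)=0$, (5) and (F1) give
$$m(\phi^2)\le\big((1+\kappa/\beta)N+1/\beta\big)\mathcal E_m(\phi).$$
Every function can be shifted to satisfy $u(\phi)=0$. Dividing by $|m|$, we conclude that
$$1/\gamma(\mathbb M_q)\le(1+1/K)N+1/\beta.\tag{11}$$

**Lemma 11.** Let $S=N\log N+8N$. The continuous-time Gibbs sampler for $q$ has a stopping time $\sigma$ such that, from every start, the law of $X_\sigma$ is within $0.01$ of $u$ and $\mathbb Ee^{\beta\sigma}\le e^{\beta t_*}$, where
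$$t_*=\frac{\pi^2N^2}{4(1-s)K}+\frac N{2s}+\Big(1+\frac3K\Big)S.$$

*Proof.* Let $A_t=\int_0^t(u/m)(X_v)\,dv$, and define $\sigma$ by $A_\sigma=S$. Then $\sigma$ is bounded and $\sigma\ge S$.

The chain $X$ jumps at rates $c_m(x,y)/m_x$. Measured by the clock $A$, it is a Markov chain with rates $c_m(x,y)/u_x$. This time-changed chain is reversible for $u$ and has Dirichlet form $\mathcal E_m\ge\mathcal E_u$. By (F1) and (F2) with $a=4$, the density of $X_\sigma$ with respect to $u$ is within $e^{-6}<0.01$ of $1$ pointwise.

Equation (6) says that $(\mathbb M_q-I)g=-(\beta r/m-\kappa u/m)g$. Since $r/m=1-u/m$, the process $g(X_t)\exp(\beta(t-A_t)-\kappa A_t)$ is a martingale. Stopping at $\sigma$ gives
$$e^{\kappa S}g_x=\mathbb E_x\big[g(X_\sigma)e^{\beta(\sigma-S)}\big].$$

First apply this at a minimizer of $g$. The law of $X_\sigma$ is at least $u/2$ pointwise, so $e^{\kappa S}\min g\ge(u(g)+\min g)/2$. Hence
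$$u(g)\le(2e^{\kappa S}-1)\min g\le e^{2\kappa S}\min g.$$
Jensen's inequality under the distribution $fu$, with (7), gives
$$u(g)=u(f\cdot f^{s-1})\ge e^{-2(1-s)N\lambda}.$$
Also $\max g\le e^{sK}$. Applying the stopped identity at an arbitrary $x$ now gives
$$\mathbb E_xe^{\beta\sigma}\le e^{(\beta+\kappa)S}\,\frac{\max g}{\min g}\le\exp\big(sK+2(1-s)N\lambda+(\beta+3\kappa)S\big).$$
The exponent is at most $\beta t_*$, by the definition of $\beta$ and the bound $\kappa/\beta\le1/K$. ∎

**Proof of Theorem 2.** Take $s=1/2$. Jensen's inequality and $S=O(N\log N)$ give $\mathbb E\sigma\le t_*=O(N^2/K+N\log N)$. Lemma 7(b), with $\mu=u$, proves the first claim.

Now fix any $s\in(0,1/2]$ and suppose $1\ll K\ll N/\log N$. Then
$$t_*=\Big(\frac{\pi^2}{4(1-s)}+o(1)\Big)\frac{N^2}K.$$
Moreover $1/\beta=o(t_*)$, and so $1/\gamma=o(t_*)$ by (11).

Put $t_1=t_*+5/\beta$ and $n=\lceil t_1+10\sqrt{t_1}\rceil$. Markov's inequality gives $\mathbb P(\sigma>t_1)\le e^{-5}$, and Chebyshev's gives $\mathbb P(n(t_1)>n)\le0.01$. Apply Lemma 7(a) with $\epsilon=0.01+1/K$ and $k=\lceil3/\gamma\rceil$. The resulting distance is below $1/4$ for large $N$, so $\tau\le n+k=(1+o(1))t_*$. No bound depends on $p$. Letting $s\to0$ slowly completes the proof. ∎

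## E Relaxation Time

**Proof of Theorem 4.** The first claim is (11) with $s=1/2$. Taking $K=\pi N/\sqrt{T-2N}$ gives the upper bound on the price.

For the lower bound we use the iteration of Aida and Stroock [1]. Suppose $1/\gamma(\mathbb M_q)\le T$. Take $h$ from Lemma 8 with $B=T^{1/4}$, and let $Z(b)=q(e^{b(h-q(h))})$. By (4) and Lemma 8,
$$\mathcal E_q(e^{bh/2})\le\frac{b^2}4e^{|b|B}(1+2/N)\,q(e^{bh}).$$
Fix $0<a<a'<1$ and let $b=2\sqrt{a/T}$, so that $bB\to0$. For large $N$ and all $k\ge0$, the Poincaré inequality gives
$$(1-a'4^{-k})\,Z(\pm b2^{-k})\le Z(\pm b2^{-k-1})^2.$$
Since $Z(\pm b2^{-k})^{2^k}\to1$, iteration yields
$$Z(\pm b)\le\prod_{k\ge0}(1-a'4^{-k})^{-2^k}=O_{a'}(1).$$
On the other hand, $Z(b)Z(-b)\ge q(\mathbf 0)q(\mathbf 1)e^{b\ell}$. Hence
$$\mathrm{KL}(p_\pm\|q)\ge b\ell/2-O_{a'}(1)=(\pi\sqrt a-o(1))N/\sqrt T.$$
Let $a\to1$. ∎

## F Convex Parameter Sets

**Proof of Theorem 5(a).** Let $W$ be the simple random walk operator and $\zeta=\delta/(4N^2)$. For $\theta\in\Theta_\delta$, let $q=p_\theta$ and scale $w$ so that $q=w^{1-\delta}$. Condition (1) gives $Ww\le(1+\zeta)w$.

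*Step 1: $q\ge u/3$.* Since $\mathbb M_u=(I+W)/2$, we have $\mathbb M_u^{N^2}w\le e^{\delta/8}w$. In $N^2$ steps, $\mathbb M_u$ resamples every coordinate with probability at least $1/2$. So $w\ge u(w)/3$. By Jensen's inequality,
$$q/u=w^{1-\delta}/u(w^{1-\delta})\ge(w/u(w))^{1-\delta}\ge1/3.$$

*Step 2: an energy estimate.* As in Moser's argument for supersolutions [15], multiply $w-Ww\ge-\zeta w$ by $\phi^2w^{-\delta}$ and sum:
$$-\zeta\,q(\phi^2)\le\frac1N\sum_{\{x,y\}}(w_x-w_y)(\phi_x^2w_x^{-\delta}-\phi_y^2w_y^{-\delta}).$$
Label each edge so that $R=w_x/w_y\in[1,1/\delta]$, and let $\Delta=\phi_x-\phi_y$. Its summand is $q_y(R-1)(R^{-\delta}\phi_x^2-\phi_y^2)$.

If $R>1$, put $\epsilon=\delta(R-1)/(2R)$. Concavity gives $R^{-\delta}\le1-2\epsilon$, and $\phi_y^2\ge(1-\epsilon)\phi_x^2-\Delta^2/\epsilon$. So the summand is at most
$$-\frac\delta2\,q_y\frac{(R-1)^2}R\,\phi_x^2+\frac{2R}\delta\,q_y\Delta^2\le-\frac\delta2\,\phi_x^2(\sqrt{q_x}-\sqrt{q_y})^2+\frac2{\delta^2}\,q_y\Delta^2.$$
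The final bound also holds when $R=1$. Since $q_y/N\le2c_q(x,y)$, summing gives
$$\frac1N\sum_{\{x,y\}}\phi_x^2(\sqrt{q_x}-\sqrt{q_y})^2\le8\delta^{-3}\mathcal E_q(\phi)+\frac{q(\phi^2)}{2N^2}.$$
Let $\psi=\phi\sqrt{q/u}$. From $\phi_x\sqrt{q_x}-\phi_y\sqrt{q_y}=\phi_x(\sqrt{q_x}-\sqrt{q_y})+\sqrt{q_y}\,\Delta$, we obtain
$$\mathcal E_u(\psi)\le9\delta^{-3}\mathcal E_q(\phi)+\frac{q(\phi^2)}{2N^2}.$$

*Step 3: mixing.* Note that $u(\psi^2)=q(\phi^2)$. Shifting $\phi$ by a constant so that $u(\psi)=0$ and applying (F1) gives
$$\mathrm{Var}_q\phi\le18N\delta^{-3}\mathcal E_q(\phi).$$
For arbitrary $\phi$, Step 1 and (F1) give
$$\mathrm{Ent}_q(\phi^2)\le\mathrm{Ent}_u(\psi^2)+q(\phi^2)\log3\le18N\delta^{-3}\mathcal E_q(\phi)+2q(\phi^2).$$
By (F3), $\mathrm{Ent}_q(\phi^2)\le90N\delta^{-3}\mathcal E_q(\phi)$. Since $q_{\min}\ge2^{-N}/3$, (F2) gives $L^2$ mixing in continuous time $O(\delta^{-3}N\log N)$. The same bound holds in discrete time, because each eigenvalue $a$ satisfies $0\le a\le e^{-(1-a)}$.

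*Step 4: approximation.* Let $p_\delta$ be $p$ with each bit flipped independently with probability $\delta$. Then $p_\delta\ge(1-\delta)^Np$, and its ratios at neighboring states are at most $1/\delta$. Define the distribution
$$w=\zeta\sum_{k\ge0}(1+\zeta)^{-k-1}W^kp_\delta,\qquad\text{so that}\qquad(1+\zeta)w-Ww=\zeta p_\delta.\tag{12}$$
This is the stationary law of a random walk with restarts, as in [18]. It is a mixture of translates of $p_\delta$, so it satisfies both conditions in (1).

Take $p_\theta\propto w^{1-\delta}$. Since $w\le1$ and $\sum_xw_x^{1-\delta}\le2^{\delta N}$,
$$p_\theta\ge2^{-\delta N}w\ge\frac\zeta2\,2^{-\delta N}(1-\delta)^Np\ge\frac{\delta}{8N^2}\,e^{-3\delta N}p.\qquad∎$$

**Proof of Theorem 5(b).** Like [16], this construction routes mass towards a root. Let $q=p_\theta$ with $\theta\in\Theta'_\delta$. From $x$ with $|x|=j$, move to each lower neighbor with probability $1/(4j)$, and to each upper neighbor $y$ with probability $q_y/(4(j+1)q_x)$. Otherwise stay at $x$.

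This chain is irreducible and reversible for $q$. By (2), it moves up with probability at most $(1-\delta)/4$. So it stays put with probability at least $1/2$ and has nonnegative eigenvalues. Away from $\mathbf 0$, the expected change of $|x|$ is at most $-\delta/4$. The chain therefore hits $\mathbf 0$ in expected time at most $4N/\delta$, and Lemma 7(b) applies.

Given $p$, define $m$ from the top level downwards by
$$m_x=\frac{p_x+u_x}2+\frac1{(1-\delta)(|x|+1)}\sum_{y\sim x,\ |y|>|x|}m_y.$$
Then $H_\theta=\log m$ satisfies (2). The mass of $m$ on level $j$ equals that of $(p+u)/2$, plus $1/(1-\delta)$ times the mass of $m$ on level $j+1$. Thus $|m|\le(N+1)(1-\delta)^{-N}$, and $p\le2|m|\,p_\theta\le(2N+2)e^{2\delta N}p_\theta$. ∎

## G Conditioning

**Proof of Theorem 6.** Let $k=\lceil N/5\rceil$. Choose $z_1,\dots,z_D$ so that

1. all pairwise distances exceed $2k$;
2. for distinct $i,j_1,j_2,j_3$, there are fewer than $k$ coordinates on which $z_{j_1},z_{j_2},z_{j_3}$ all differ from $z_i$.

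Independent uniform points have these properties with positive probability for large $N$. Indeed, Hoeffding's inequality bounds the failure probability by $D^2e^{-N/60}+D^4e^{-9N/800}=o(1)$.

For $i\ne j$, let $F_{ij}$ be the subcube that fixes the coordinates on which $z_i$ and $z_j$ agree. Let
$$S_{ij}=\{x\in F_{ij}:\mathrm{dist}(x,z_i)=k\}.$$
A point of $S_{ij}$ determines $i$ by property 1. It leaves at most two choices of $j$ by property 2. Hence $\sum_{i\ne j}q(S_{ij})\le2$.

Write $a_j=q(z_j)$. Under $q(\cdot\mid F_{ij})$, consider the indicator of $\mathrm{dist}(x,z_i)<k$. Its variance is at least $\min(a_i,a_j)/(2q(F_{ij}))$. Its Dirichlet form is at most $q(S_{ij})/q(F_{ij})$, since every edge across which it changes has an endpoint in $S_{ij}$. The gap is at least $1/(2T)$, by assumption or by (F5). Therefore
$$q(S_{ij})\ge\frac{\min(a_i,a_j)}{4T}.$$

Relabel so that $a_1\ge\dots\ge a_D$. Summing over ordered pairs gives $\sum_j(j-1)a_j\le4T$, and so $\sum_jja_j\le5T$. By the arithmetic–geometric mean inequality and $D!\ge(D/e)^D$,
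$$\Big(\prod_ja_j\Big)^{1/D}\le\frac{5eT}{D^2}.$$
Thus
$$\mathrm{KL}(p\|q)=-\log D-\frac1D\sum_j\log a_j\ge\log\frac D{5eT}\ge\log\frac D{14T}.\qquad∎$$
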